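# Transformed Temporal Differences Are Complete for Stationary Risk-Sensitive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk criteria for the return of a Markov decision problem usually call for policies with memory. Mihatsch and Neuneier proposed to transform temporal differences instead of returns. This gives stationary policies and a model-free algorithm with one number per state-action pair, but leaves open how much is lost by so restricted a design. We prove that, with a suitable class of transformations, nothing is lost beyond stationarity itself. Take any closed requirement that compares the reward distribution of a policy with those of all history-dependent policies. If every finite acyclic problem has a deterministic stationary policy meeting the requirement from all its states, then one scalar temporal-difference rule meets it in every problem, including infinite-horizon problems and stochastic games. A model-free algorithm learns the resulting policy with probability one. The theorem also turns lower bounds for stationary policies into one-dimensional calculations. For example, if some policy overruns a budget with probability $\varepsilon$, the best bound that stationary policies can guarantee for the probability of spending at least twice the budget is exactly $2\sqrt\varepsilon-\varepsilon$.

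**Keywords:** reinforcement learning, risk-sensitive control, temporal differences, stationary policies, recursive utility

## 1. Introduction

One would like three things from a risk-sensitive learning method. It should control the distribution of the return, its policy should depend only on the current state, and its updates should use single observed transitions. These wishes conflict. Optimizing a tail probability or the conditional value at risk (CVaR) generally requires remembering past rewards.

Mihatsch and Neuneier (2002) secured the last two properties by applying a nonlinearity to the temporal differences. Their objective is defined only implicitly. It is therefore natural to suspect that more elaborate methods give stationary policies with better guarantees on the return. Such a method could propagate several moments or entire distributions, or search all stationary policies with full knowledge of the model.

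We show that this suspicion is unfounded once the transformation may be chosen freely. For every method of choosing deterministic stationary policies, there is a scalar update

$$Q(i,u)\leftarrow Q(i,u)+\text{stepsize}\cdot\Big[G_g\big(\min_vQ(j,v)\big)-Q(i,u)\Big] \tag{1}$$

whose greedy policies have worst-case performance at least as good, simultaneously for all continuous risk criteria. Here $g$ is the observed reward, $j$ is the next state, and the monotone functions $G_g$ do not depend on the problem. The method being matched need not satisfy any consistency axiom.

Section 2 defines the model, and Section 3 reviews earlier work. Section 4 states the completeness theorem. Section 5 treats learning, Section 6 gives applications, and Section 7 lists open questions. The proofs are in the appendix.

Our contributions are:

1. an exact characterization of the closed guarantees that deterministic stationary policies can give;
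2. a convergent model-free algorithm for each such guarantee;
3. the exact trade-off between extra budget and overrun probability for nonnegative costs, with further bounds for signed and discounted costs.

## 2. Markov decision problems and guarantees

Fix a set $\Sigma$ of possible rewards or costs, called *letters*. They may be numbers, vectors or arbitrary symbols.

A Markov decision problem (MDP) has a finite state set containing a terminal state $0$, which need not be reachable. Each state $i\ne0$ has a finite nonempty action set $U(i)$. Action $u$ produces a label $g$ and a successor $j$ from a finitely supported distribution $p(g,j\mid i,u)$. A label is a letter or the empty word $\varnothing$. In the latter case the transition is *silent*. We assume that, under every policy, an infinite run of consecutive silent transitions has probability zero.

For undiscounted returns, a silent transition is just one with reward zero. For discounted returns, it also takes no time. Ordinary discounted MDPs are the special case without silent transitions.

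A general policy may use the whole history and may randomize. As in Mihatsch and Neuneier (2002), a *stationary* policy is a map from states to actions, and so is deterministic.

The letters emitted along a trajectory form a finite or infinite word $W$. Let $\mu_i^\pi$ be its law under policy $\pi$ from state $i$. We say that laws converge if, for every $n$, the laws of the first $n$ letters converge in total variation. (A shorter word is kept whole.)

**Definition 1.** A *guarantee* is a set $\Gamma$ of pairs of laws. A stationary policy $\sigma$ *keeps* $\Gamma$ in an MDP if

$$(\mu_i^\sigma,\mu_i^\pi)\in\Gamma\qquad\text{for all states $i$ and all policies $\pi$.}$$

Thus $(\mu,\nu)\in\Gamma$ means that obtaining $\mu$ is acceptable when $\nu$ was available. We write $\overline\Gamma$ for the closure.

*Example 1.* Let rewards be bounded and discounted by $\gamma<1$. Let $\rho$ be CVaR, an expectile, a mean-variance criterion or an exponential utility criterion of the discounted loss. The first $n$ letters determine this loss up to $O(\gamma^n)$, so $\rho$ is continuous. Hence

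$$\{\rho(\mu)\le\rho(\nu)+\eta\}\qquad\text{and}\qquad\{\rho(\mu)\le K\rho(\nu)\}$$

are closed guarantees. So is any intersection of such sets.

## 3. Earlier approaches

Three lines of work are relevant.

1. *Risk of the return.* CVaR can be optimized by adding the accumulated cost to the state (Bäuerle & Ott, 2011). Optimal policies can need exponential memory (Meggendorfer, 2022), and exact budget problems are computationally hard (Haase & Kiefer, 2015). Criteria with an exact recursion on the original states are essentially limited to expected and exponential utility (Kupper & Schachermayer, 2009; Marthe, Garivier, & Vernade, 2023).

2. *Recursive criteria.* Stationary policies arise from transformed temporal differences (Mihatsch & Neuneier, 2002; Shen et al., 2014), nested risk measures (Ruszczyński, 2010), and risk-greedy distributional methods (Dabney et al., 2018). Iancu, Petrik, and Subramanian (2015) quantify how well nested coherent measures approximate static ones. The recursion used below has the form introduced by Kreps and Porteus (1978), who derive it from axioms on preferences.

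3. *Characterizations of memoryless play.* Gimbert and Zielonka (2005) and Bouyer et al. (2023) characterize exact optimality of simple strategies in deterministic and stochastic games. The closest result in spirit is that of Ohlmann (2023). For deterministic two-player games with a neutral letter, he characterizes memoryless optimality by ordered monotone structures. We borrow from this literature the use of silent moves and of added choices to reveal an order.

We assume neither a preference relation, nor exact optimality, nor an opponent. The order, the real scale and the linearity in the transition probabilities must all be derived. It is this linearity that permits learning from single transitions.

## 4. A complete framework for stationary control

**Definition 2.** A *rule* consists of a terminal score $y_0\in[0,1]$ and nondecreasing, left-continuous maps $G_g:[0,1]\to[0,1]$ for $g\in\Sigma$. We let $G_\varnothing$ be the identity.

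Lower scores are better. The optimality equation of a rule is $y(0)=y_0$ and

$$0=\min_{u\in U(i)}\sum_{g,j}p(g,j\mid i,u)\big[G_g(y(j))-y(i)\big],\qquad i\ne0. \tag{2}$$

Value iteration from zero increases to a solution, by monotonicity and left-continuity. In acyclic MDPs the solution is unique. A stationary policy is *greedy* if it attains the minima in (2) for some solution.

To see the relation to the classical temporal difference $\delta=g+\gamma J(j)-J(i)$, take $G_g(y)=\varphi(g+\gamma\varphi^{-1}(y))$ and $y=\varphi(J)$. The bracket in (2) becomes

$$\varphi(J(i)+\delta)-\varphi(J(i)).$$

This is a transformation of $\delta$ whose shape may depend on the current value, whereas that of Mihatsch and Neuneier is fixed. Definition 2 also allows maps that are not of this special form.

**Theorem 1** (*completeness*). *Suppose that every acyclic MDP has a stationary policy that keeps $\Gamma$. Then there is a rule, depending only on $\Gamma$, all of whose greedy policies keep $\overline\Gamma$ in every MDP.*

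*In particular, for closed $\Gamma$ the following are equivalent.*

1. *Every acyclic MDP has a stationary policy that keeps $\Gamma$.*
2. *Every MDP has a stationary policy that keeps $\Gamma$.*
3. *The greedy policies of one rule keep $\Gamma$ in every MDP.*

The closure cannot be omitted. Stationary policies minimize worst-case total cost in acyclic MDPs. But a rule that correctly ranks the sure costs $0,1,2$ prefers a sufficiently rare cost of $2$ to a sure cost of $1$.

Call any assignment of stationary policies to acyclic MDPs a *method*. Nested risk measures, distributional dynamic programming and exhaustive search all define methods.

**Theorem 2** (*comparison with arbitrary methods*). *For every method there is a rule with the following property. For every lower semicontinuous function $D(\mu,\nu)$, the supremum of $D(\mu_i^\sigma,\mu_i^\pi)$ over all MDPs, states, policies $\pi$ and greedy policies $\sigma$ is at most the corresponding supremum for the method.*

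The same rule serves for all $D$, for instance for the regret in every criterion of Example 1. The comparison is between worst cases. On a particular MDP the method may do better.

The result extends to adversarial uncertainty. In a *game*, an opponent chooses the action at some states, and (2) has a maximum at those states. The assumption on silent transitions is made for all pairs of policies.

**Theorem 3** (*games*). *The rule in Theorem 1 can be chosen to have the following further property. In every game, let $\sigma$ and $\tau$ be greedy for the controller and the opponent, for the same solution. Then*

$$(\mu_i^{\sigma,\tau'},\mu_i^{\pi,\tau})\in\overline\Gamma$$

*for all states $i$, controller policies $\pi$ and opponent policies $\tau'$.*

For example, suppose that stationary policies are $\eta$-optimal for a continuous criterion in all acyclic MDPs. Then they are $\eta$-optimal for its minimax version in all games.

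## 5. Model-free learning

For a table $Q$, put $y_Q(j)=\min_vQ(j,v)$ and $y_Q(0)=y_0$. Define

$$(FQ)(i,u)=\sum_{g,j}p(g,j\mid i,u)\,G_g(y_Q(j)).$$

Then $Q^*=\lim_kF^k0$ is the least fixed point of $F$, and $y_{Q^*}$ solves (2).

In general $F$ is not a contraction. We therefore use phased Q-learning (Kearns & Singh, 1999) with a one-sided margin, as in Sidford et al. (2018). Epoch $m=1,2,\dots$ starts with $\bar Q=0$ and repeats the following phase $m$ times.

1. Collect $m^3$ new transitions from every pair $(i,u)$. On the $n$th, with outcome $(g,j)$, update
$$\hat Q(i,u)\leftarrow\hat Q(i,u)+\tfrac1n\big[G_g(y_{\bar Q}(j))-\hat Q(i,u)\big].$$
2. Replace $\bar Q$ by $\max\{\bar Q,\hat Q-1/m\}$.

Let $Q^{(m)}$ be the final $\bar Q$ of epoch $m$. The algorithm stores a constant number of values per state-action pair.

**Theorem 4** (*convergence*). *For every rule and MDP, if every pair is tried infinitely often, then $Q^{(m)}\to Q^*$ with probability one. For all sufficiently large $m$, every policy that minimizes $Q^{(m)}$ is greedy for the rule.*

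## 6. Optimal guarantees for tail probabilities

Theorem 1 reduces lower bounds for all stationary policies to lower bounds for rules.

Fix two events, an *overrun* and a *failure*, and let $0<\varepsilon<1$. Let $\varepsilon^*$ be the infimum of the numbers $\varepsilon'$ with this property: every MDP has a stationary policy that fails with probability at most $\varepsilon'$ from every state where some policy overruns with probability at most $\varepsilon$.

Write $C$ for the total cost. In the undiscounted statements we consider MDPs that terminate almost surely under every policy.

**Theorem 5** (*budget law*). *Let costs be nonnegative and undiscounted. Let overrun mean $C>1$ and failure mean $C\ge K$, for an integer $K\ge2$. Then*

$$\varepsilon^*=\min_{z\ge0}\Big[z\varepsilon+\frac1{1+z+\dots+z^{K-1}}\Big]. \tag{3}$$

*For a minimizing $z$, this value is attained by the rule*

$$y_0=0,\qquad G_c(y)=\min\{1,\;z^cy+\varphi(c)\},\qquad\varphi(c)=\frac{z^c-1}{z^K-1}, \tag{4}$$

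*with $\varphi(c)=c/K$ when $z=1$.*

For $K=2$, formula (3) equals $2\sqrt\varepsilon-\varepsilon$. In general it is at most $2\varepsilon^{1-1/K}$, whatever the horizon and the number of states.

**Theorem 6** (*signed and discounted costs*).

1. *Let costs be undiscounted and of either sign. Let overrun mean $C>0$ and failure mean $C\ge K$. Then $\varepsilon^*=1$ for every $K>0$.*
2. *Let costs lie in $[0,1-\gamma]$ and be discounted by $\gamma\in[\frac12,1)$, so that $0\le C\le1$. Let overrun mean $C>\frac12$ and failure mean $C\ge\frac12+\Delta$, where $\Delta>0$. For every positive integer $n<1/(4\Delta)$,*
$$\varepsilon^{1/n}\le\varepsilon^*\le2\varepsilon^\Delta.$$

The last upper bound comes from the recursive exponential criterion of Porteus (1975), for which Thoppe et al. (2026) give Q-learning algorithms. For small $\Delta$, its exponent is thus optimal among all stationary policies up to a constant factor.

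## 7. Conclusion and future work

Every closed guarantee available to stationary policies is available to a scalar temporal-difference rule, and the corresponding policy can be learned without a model. In this sense the design principle of Mihatsch and Neuneier costs nothing beyond stationarity.

The following questions remain open.

1. The proof of Theorem 1 uses compactness. When can a suitable rule be computed efficiently from $\Gamma$?
2. What replaces Theorem 1 for randomized stationary policies, or for policies tailored to one initial state?
3. What is the complete class of rules when the hypothesis is imposed only on discounted MDPs without silent transitions?

## Appendix

### A.1. Preliminary lemmas

Throughout this subsection we assume the hypothesis of Theorem 1.

A *test* is a bounded function $\psi$ of a word that depends only on its first $n$ letters, for some $n$. We identify a law $\mu$ with the function $\psi\mapsto\mu(\psi)=\int\psi\,d\mu$. Functions on tests are ordered pointwise. For a finite word $w$, put $\psi^w(x)=\psi(wx)$. For a function $f$ on tests and a label $g$, put $(gf)(\psi)=f(\psi^g)$.

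Define *terms* recursively:

- $0$ is a term;
- a finite lottery $\sum_kp_kg_kM_k$ of labels $g_k$ and terms $M_k$ is a term;
- a choice $M\vee M'$ between terms is a term.

Regard terms as states. A lottery has one action, which emits $g_k$ and moves to $M_k$ with probability $p_k$. A choice has two silent actions, leading to $M$ and $M'$. Any finite set of terms closed under subterms is an acyclic MDP. Let $\mathcal L(M)$ be the set of laws attainable from $M$ by general policies. A *tree* is a term without choices.

**Lemma 1** (*one policy for all terms*). *There is a selection of one action at every choice term whose induced laws $\mu_M$ satisfy*

$$R:=\{(\mu_M,\nu):M\text{ a term},\ \nu\in\mathcal L(M)\}\subseteq\Gamma.$$

*The set $R$ is convex.*

**Proof:** The selections form a product of two-point spaces, which is compact. The requirement for a given $M$ depends only on the finitely many choices among its subterms, so it defines a closed set. By hypothesis, any finitely many requirements can be met together. Hence all can.

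To obtain a convex combination of two pairs in $R$, take a silent lottery over their terms. The comparison policy then follows the policy belonging to the term drawn, tossing its own coin if the two terms coincide. □

Fix this selection. Call a pair of tests $(\Psi,\Phi)$ *valid* if $\mu(\Psi)\le\nu(\Phi)$ for all $(\mu,\nu)\in R$. For each law $\mu$ of the form $\mu_M$, define

$$b_\mu(\psi)=\inf\{\nu(\psi):(\mu,\nu)\in R\}.$$

This records the best opportunities ever available at a state where the selection produces $\mu$. Directly from the definitions,

$$\inf\psi\le b_\mu(\psi)\le\mu(\psi),\qquad \mu(\Psi)\le b_\mu(\Phi)\ \text{ for valid }(\Psi,\Phi). \tag{5}$$

**Lemma 2** (*order*). *The functions $b_\mu$ are totally ordered. If $\mu=\sum_kp_kg_k\mu_k$, then*

$$b_\mu\le\sum_kp_k\,g_kb_{\mu_k}. \tag{6}$$

**Proof:** Suppose that $b_\mu(\psi)<b_{\mu'}(\psi)$ and $b_{\mu'}(\psi')<b_\mu(\psi')$. Choose terms $M,M'$ with $\mu_M=\mu$ and $\mu_{M'}=\mu'$, and laws $\nu\in\mathcal L(M)$, $\nu'\in\mathcal L(M')$, such that

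$$\nu(\psi)<b_{\mu'}(\psi),\qquad\nu'(\psi')<b_\mu(\psi').$$

Both $\nu$ and $\nu'$ belong to $\mathcal L(M\vee M')$, and $\mu_{M\vee M'}$ equals $\mu$ or $\mu'$. In the first case $(\mu,\nu')\in R$, contradicting the second inequality. In the other case $(\mu',\nu)\in R$, contradicting the first.

For (6), let $(\mu_k,\nu_k)\in R$ be witnessed by $M_k$. The lottery $\sum_kp_kg_kM_k$ witnesses $(\mu,\sum_kp_kg_k\nu_k)\in R$. Evaluate at a test and take the infimum over each $\nu_k$. □

Let $Z$ be the set of pairs $z=(A,B)$ of functions on tests such that $A(\psi)$ and $B(\psi)$ lie in $[\inf\psi,\sup\psi]$. It is convex, and compact in the product topology. The shifts $gz=(gA,gB)$ are continuous affine maps of $Z$ into itself. We use three notions:

- $z\le z'$ if $A\le A'$ and $B\le B'$;
- $z'$ *covers* $z$ if $A'\ge A$ and $B'\le B$;
- $z$ is *sound* if $A(\Psi)\le B(\Phi)$ for every valid pair.

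Covering is a partial order, preserved by shifts and convex combinations. A point covered by a sound point is sound. Note that $\mu_0$ is the law of the empty word.

**Lemma 3** (*a stable chain*). *There is a set $\mathcal C\subseteq Z$ of sound points, totally ordered by $\le$, such that*

$$\mathcal D=\{z\in Z:\text{some element of $\mathcal C$ covers }z\}$$

*is convex, is invariant under shifts, and contains $(\mu_0,\mu_0)$.*

**Proof:** Put $B_0=b_{\mu_0}$. For a tree $T=\sum_kp_kg_kT_k$, define recursively

$$B_T=\sup\Big\{b_\mu:\ b_\mu\le\sum_kp_k\,g_kB_{T_k}\Big\}. \tag{7}$$

By induction and (6), the set in (7) contains $b_{\mu_T}$. Therefore

$$b_{\mu_T}\le B_T\le\sum_kp_k\,g_kB_{T_k}. \tag{8}$$

The $B_T$ are totally ordered. Indeed, given two subsets of a chain, either every member of the first lies below some member of the second, or some member of the first lies above the whole second.

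Define

$$A_T=\sup\{\mu_{T'}:T'\text{ a tree with }B_{T'}\le B_T\},$$

and let $\mathcal C$ consist of the points $z_T=(A_T,B_T)$. Since $A_T$ increases with $B_T$, this is a chain. If $B_{T'}\le B_T$ and $(\Psi,\Phi)$ is valid, then (5) and (8) give

$$\mu_{T'}(\Psi)\le b_{\mu_{T'}}(\Phi)\le B_{T'}(\Phi)\le B_T(\Phi).$$

So $z_T$ is sound. Also, $z_0$ covers $(\mu_0,\mu_0)$.

Finally, choose trees $T_k'$ with $B_{T_k'}\le B_{T_k}$, and put $T'=\sum_kp_kg_kT_k'$. By (7), $B_{T'}\le B_T$. Hence

$$A_T(\psi)\ge\sum_kp_k\,\mu_{T_k'}(\psi^{g_k}).$$

Take the supremum over each $T_k'$. Together with (8), this shows that $z_T$ covers $\sum_kp_kg_kz_{T_k}$. Silent lotteries now give the convexity of $\mathcal D$, and lotteries with one outcome give its shift invariance. □

The next lemma supplies the real scale. Its connectedness step is familiar from utility theory (Herstein & Milnor, 1953).

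**Lemma 4** (*linearization*). *There is a continuous curve $z(t)=(A^t,B^t)\in\overline{\mathcal D}$, $0\le t\le1$, with these properties.*

1. *For every test, $A^t(\psi)$ is nondecreasing and concave in $t$, and $B^t(\psi)$ is nondecreasing and convex in $t$.*
2. *Every point of $\overline{\mathcal D}$ is covered by some $z(t)$.*

**Proof:** Write $A[v]$ and $B[v]$ for the components of a point $v$.

*Finite subsets.* Let $E\subseteq\mathcal C$ be finite and nonempty. List its maximal elements for covering as $v_0<\dots<v_m$. Each element of $E$ is covered by one of them. Consecutive $v_k$ differ in both components, since otherwise one would cover the other.

Fix $0<k<m$, and put $w_p=(1-p)v_{k-1}+pv_{k+1}$. By Lemma 3, some $v\in\mathcal C$ covers $w_p$. If $v\le v_k$, then $A[w_p]\le A[v_k]$. If $v\ge v_k$, then $B[w_p]\ge B[v_k]$. Thus the closed sets

$$\{p:A[w_p]\le A[v_k]\}\qquad\text{and}\qquad\{p:B[w_p]\ge B[v_k]\}$$

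have union $[0,1]$. The first contains $0$ but not $1$. The second contains $1$ but not $0$. By connectedness they share a point $p_k\in(0,1)$.

Choose $0=t_0<\dots<t_m=1$ with

$$t_k=(1-p_k)t_{k-1}+p_kt_{k+1}.$$

This is possible because the equations merely prescribe positive ratios of consecutive increments. Let $z_E$ interpolate linearly between the values $z_E(t_k)=v_k$. If $m=0$, let it be constant.

The curve $z_E$ lies in $\mathcal D$, and it has property 1 by the choice of the $p_k$. Each $v\in E$ is covered by $z_E(t_E(v))$ for some $t_E(v)$. Put $t_E(v)=0$ for $v\notin E$.

*Passage to the limit.* Direct the sets $E$ by inclusion. By Tychonoff's theorem, along a subnet $z_E(t)\to z(t)$ for all $t$, and $t_E(v)\to t(v)$ for all $v\in\mathcal C$. The limit curve lies in $\overline{\mathcal D}$ and has property 1, so it is continuous on $(0,1)$. Replace its endpoint values by the one-sided limits. It is now continuous on $[0,1]$, still lies in $\overline{\mathcal D}$, and still has property 1.

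We claim that $z(t(v))$ covers $v$. If $t(v)<1$, monotonicity gives $A^s\ge A[v]$ for $t(v)<s<1$, and we let $s\downarrow t(v)$. If $t(v)=1$, concavity and monotonicity of the approximating curves give

$$A^s(\psi)\ge s\,A[v](\psi)+(1-s)\inf\psi\qquad(0<s<1),$$

and we let $s\uparrow1$.

Likewise, if $t(v)>0$, then $B^s\le B[v]$ for $0<s<t(v)$, and we let $s\uparrow t(v)$. If $t(v)=0$, we let $s\downarrow0$ in

$$B^s(\psi)\le(1-s)B[v](\psi)+s\sup\psi.$$

This proves the claim, so the curve covers every point of $\mathcal D$. The set of points covered by a compact set is closed, which gives property 2. □

### A.2. Proof of Theorem 1 (completeness)

*The rule.* Using the curve of Lemma 4, define

$$y_0=\min\{s:A^s\ge\mu_0\},\qquad G_g(t)=\min\{s:A^s\ge gA^t\}\quad(g\in\Sigma).$$

The points $(\mu_0,\mu_0)$ and $gz(t)$ lie in $\overline{\mathcal D}$, so they are covered by points of the curve. The two sets are therefore nonempty, and they are closed. Passing from a covering parameter to the minimum can only decrease $B^s$. Hence

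$$A^{y_0}\ge\mu_0\ge B^{y_0},\qquad A^{G_g(t)}\ge gA^t,\qquad B^{G_g(t)}\le gB^t. \tag{9}$$

The last two inequalities also hold for $g=\varnothing$.

Clearly $G_g$ is nondecreasing. If $t_n\uparrow t$ and $s=\lim_nG_g(t_n)$, continuity of the curve gives $A^s\ge gA^t$, so $s\ge G_g(t)$. Thus $G_g$ is left-continuous, and we have a rule.

*Verification.* Take any MDP, a solution $y$ of (2), and a policy $\sigma$ greedy for $y$. Let $(\Psi,\Phi)$ be valid, with both tests depending on the first $n$ letters. Let $W_k$ be the word emitted in the first $k$ transitions, and $i_k$ the state reached. Stop the process when it terminates or has emitted $n$ letters. This happens almost surely.

Under $\sigma$, the process $X_k=A^{y(i_k)}(\Psi^{W_k})$ is a bounded supermartingale. Indeed, at state $i$ with past word $w$, inequality (9) and concavity give

$$E\,A^{y(j)}(\Psi^{wg})\le E\,A^{G_g(y(j))}(\Psi^w)\le A^{E\,G_g(y(j))}(\Psi^w)\le A^{y(i)}(\Psi^w). \tag{10}$$

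Its final value is at least $\Psi(W)$. On termination this follows from (9). After $n$ letters it follows from the definition of $Z$, because $\Psi^{W_k}$ is then constant. Therefore $\mu_i^\sigma(\Psi)\le A^{y(i)}(\Psi)$.

Every action satisfies $E\,G_g(y(j))\ge y(i)$. By (9), convexity and monotonicity,

$$E\,B^{y(j)}(\Phi^{wg})\ge E\,B^{G_g(y(j))}(\Phi^w)\ge B^{y(i)}(\Phi^w). \tag{11}$$

Thus $B^{y(i_k)}(\Phi^{W_k})$ is a bounded submartingale under any policy $\pi$. As before, its final value is at most $\Phi(W)$.

Soundness is a closed condition, so $z(y(i))$ is sound. Combining these facts,

$$\mu_i^\sigma(\Psi)\le A^{y(i)}(\Psi)\le B^{y(i)}(\Phi)\le\mu_i^\pi(\Phi). \tag{12}$$

*Separation.* Suppose that $(\mu_i^\sigma,\mu_i^\pi)\notin\overline R$. For some $n$, its restriction to the first $n$ letters has positive $\ell^1\times\ell^1$ distance from the restriction of the convex set $R$. The Hahn–Banach theorem gives tests $\Psi,\Phi$ and a constant $a$ such that

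$$\mu_i^\sigma(\Psi)-\mu_i^\pi(\Phi)>a\ge\sup_{(\mu,\nu)\in R}\big[\mu(\Psi)-\nu(\Phi)\big].$$

Then $(\Psi,\Phi+a)$ is valid and violates (12). Hence $(\mu_i^\sigma,\mu_i^\pi)\in\overline R\subseteq\overline\Gamma$.

For closed $\Gamma$ this proves $1\Rightarrow3$. The implications $3\Rightarrow2\Rightarrow1$ are immediate. □

### A.3. Proof of Theorems 2 and 3 (methods and games)

For Theorem 2, apply Theorem 1 to the set $\Gamma$ of all pairs $(\mu_i^\sigma,\mu_i^\pi)$ produced by the method. A lower semicontinuous function has the same supremum on $\Gamma$ and on $\overline\Gamma$.

For Theorem 3, note that (10) needs only $E\,G_g(y(j))\le y(i)$, which holds at every step under $(\sigma,\tau')$. Inequality (11) needs only the reverse inequality, which holds under $(\pi,\tau)$. The rest of A.2 is unchanged. □

### A.4. Proof of Theorem 4 (convergence)

Conditionally on the start of a phase in epoch $m$, the final $\hat Q(i,u)$ is the average of $m^3$ independent variables in $[0,1]$ with mean $(F\bar Q)(i,u)$. By Hoeffding's inequality, its error exceeds $1/m$ with probability at most $2e^{-2m}$. These probabilities are summable over pairs, phases and epochs. Almost surely, then, all errors are at most $1/m$ in all sufficiently late epochs.

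Let $\bar Q_k^{(m)}$ be the table after $k$ phases of such an epoch. Monotonicity and induction give

$$\bar Q_k^{(m)}\le F^k0,\qquad\bar Q_{k+1}^{(m)}\ge F\bar Q_k^{(m)}-2/m.$$

Since $F$ is continuous from below, induction on $k$ gives $\bar Q_k^{(m)}\to F^k0$ as $m\to\infty$. For $m\ge k$ we have $\bar Q_k^{(m)}\le Q^{(m)}\le Q^*$. Letting $m\to\infty$ and then $k\to\infty$ proves convergence.

There are finitely many actions, so those that do not minimize $Q^*$ eventually do not minimize $Q^{(m)}$. □

### A.5. Proof of Theorem 5 (budget law)

*Upper bound.* The expression in (3) has derivative $\varepsilon-1<0$ at $z=0$ and tends to infinity with $z$. So the minimum is attained at some $z>0$.

Put $L_c(y)=z^cy+\varphi(c)$. The function $\varphi$ is increasing, $L_b\circ L_c=L_{b+c}$, and $L_c(1)=\varphi(K+c)\ge1$. Hence the concave maps in (4) satisfy $G_b\circ G_c=G_{b+c}$.

Let $C_k$ be the accumulated cost. Under a greedy policy $\sigma$, the process $G_{C_k}(y(i_k))$ is a bounded supermartingale ending at $\min\{1,\varphi(C)\}$. Thus $P_i^\sigma(C\ge K)\le y(i)$.

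Under any policy $\pi$, consider the process equal to $L_{C_k}(y(i_k))$ while $C_k\le1$, and to $\varphi(K+1)$ afterwards. It is a bounded submartingale, because $L_b$ is affine and increasing and

$$L_b(G_c(y))\le\min\{L_{b+c}(y),\ \varphi(K+1)\}\qquad(b\le1).$$

If $C\le1$, its final value is at most $\varphi(1)$. Since $\varphi(K+1)=\varphi(1)+z$, we obtain

$$P_i^\sigma(C\ge K)\le y(i)\le\varphi(1)+zP_i^\pi(C>1).$$

This proves the upper bound in (3).

*A comparison principle.* The following argument is also used in A.6. Suppose that $\varepsilon'<1$ can be guaranteed, and fix $0<\varepsilon_1<\varepsilon$. Let $\Gamma$ consist of the pairs of laws on finite words for which $\nu(\text{overrun})\le\varepsilon$ implies $\mu(\text{failure})\le\varepsilon'$. Theorem 1 gives a rule that keeps $\overline\Gamma$. For this rule:

> $(*)$ Let $w$ be a finite word, and let the tree $T$ have score at most that of the tree $T'$. If $w$ followed by $T'$ overruns with probability at most $\varepsilon_1$, then $w$ followed by $T$ fails with probability at most $\varepsilon'$.

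Indeed, a greedy policy chooses $T$ in the MDP that emits $w$ and then offers $T\vee T'$. The resulting pair of laws lies in $\overline\Gamma$. Convergence to a law on words of bounded length is convergence in total variation. As $\varepsilon_1<\varepsilon$, statement $(*)$ follows.

*Lower bound.* Let $G=G_1$ be this rule's map for a unit cost, and put $t_k=G^k(y_0)$. This sequence is monotone, and $(*)$ forces $t_K>t_0$. Rescale scores affinely so that $t_0=0$ and $t_K=1$.

Let $T_s$ pay $K$ unit costs with probability $s$ and stop otherwise. Its score and its failure probability both equal $s$.

Let $S\in[0,1]$ be a finitely supported random variable with mean $\varepsilon_1$. Consider the tree that draws $S$, pays one unit and continues with $T_S$. It has score $E\,G(S)$ and overrun probability $\varepsilon_1$. Comparing it by $(*)$ with $T_{\min\{1,E\,G(S)\}}$ gives $E\,G(S)\le\varepsilon'$.

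So the least concave majorant of $G$ on $[0,1]$ is at most $\varepsilon'$ at $\varepsilon_1$. This majorant is nondecreasing. A supporting line therefore gives $z\ge0$ with

$$G(s)\le\varepsilon'+z(s-\varepsilon_1)\qquad(0\le s\le1).$$

Applying this to $t_0,\dots,t_{K-1}$ yields

$$1=t_K\le(\varepsilon'-z\varepsilon_1)(1+z+\dots+z^{K-1}).$$

Thus $\varepsilon'$ is at least the right side of (3) evaluated at $\varepsilon_1$. That expression is concave in $\varepsilon_1$, hence continuous on $(0,1)$. Let $\varepsilon_1\uparrow\varepsilon$. □

### A.6. Proof of Theorem 6 (signed and discounted costs)

*Lower bounds.* Suppose that there are finite words $x_0,\dots,x_n$ and $w_0,\dots,w_{n-1}$ such that $w_kx_k$ is not an overrun and $w_kx_{k+1}$ is a failure. We claim that $\varepsilon^*\ge\varepsilon^{1/n}$.

Take $\varepsilon'<1$, $\varepsilon_1$ and the rule as in $(*)$, and let $t_k$ be the score of $x_k$. Statement $(*)$ forces $t_{k+1}>t_k$. Normalize $t_0=0$ and $t_n=1$. After the prefix $w_k$, compare two trees.

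- The first plays $x_n$ with probability $\varepsilon_1$ and $x_k$ otherwise. Its score is at least $\max\{\varepsilon_1,t_k\}$, and it overruns with probability at most $\varepsilon_1$.
- The second plays $x_{k+1}$ with probability $p>\varepsilon'$ and $x_0$ otherwise. Its score is $pt_{k+1}$, and it fails with probability at least $p$.

By $(*)$, the second score exceeds the first. Letting $p\downarrow\varepsilon'$ gives $\varepsilon't_{k+1}\ge\max\{\varepsilon_1,t_k\}$. Therefore

$$\varepsilon_1\le\varepsilon't_1\le(\varepsilon')^2t_2\le\dots\le(\varepsilon')^n.$$

Letting $\varepsilon_1\uparrow\varepsilon$ proves the claim.

For part 1, let $x_k$ and $w_k$ have total costs $kK$ and $-kK$, and let $n\to\infty$.

For part 2, choose $m$ with $\frac14\le\gamma^m\le\frac12$. Let $w_k$ have length $m$ and discounted cost $\frac12-k\Delta$, which lies in $[0,1-\gamma^m]$. Let $x_k$ have discounted cost $k\Delta/\gamma^m$, which is less than $1$.

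*Upper bound in part 2.* Put $\lambda=\log(1/\varepsilon)$. On the score interval $[1,e^\lambda]$, which can be rescaled to $[0,1]$, use the rule

$$y_0=1,\qquad G_c(y)=e^{\lambda c}y^\gamma.$$

Let $C_k$ be the accumulated discounted cost, and put $d_k=\gamma^{|W_k|}$. Under a greedy policy $\sigma$, concavity makes $e^{\lambda C_k}y(i_k)^{d_k}$ a supermartingale. It dominates $e^{\lambda C_k}$, so $E_i^\sigma e^{\lambda C}\le y(i)$.

Under any policy $\pi$, put $r_k=(\frac12-C_k)/d_k$, and define

$$N_k=\begin{cases}d_k\big(y(i_k)e^{-\lambda r_k}-1\big)_+&\text{if }C_k\le\frac12,\\ e^\lambda&\text{otherwise.}\end{cases}$$

For a transition with cost $c$,

$$G_c(y)e^{-\lambda r_k}=\big(ye^{-\lambda r_{k+1}}\big)^\gamma.$$

Using $(x^\gamma-1)_+\le\gamma(x-1)_+$, or the bound $e^\lambda$ if the transition overruns, we get

$$d_k\big(G_g(y(i_{k+1}))e^{-\lambda r_k}-1\big)_+\le N_{k+1}\qquad\text{whenever }C_k\le\tfrac12.$$

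This also holds for silent transitions. By (2) and Jensen's inequality, $N_k$ is a bounded submartingale. On $\{C\le\frac12\}$ it tends to zero, because either the process terminates or $d_k\to0$. Hence

$$y(i)\le e^{\lambda/2}\big(1+e^\lambda P_i^\pi(C>\tfrac12)\big).$$

If the last probability is at most $\varepsilon$, Markov's inequality gives

$$P_i^\sigma(C\ge\tfrac12+\Delta)\le2e^{-\lambda\Delta}=2\varepsilon^\Delta.\qquad\square$$

## References

Bäuerle, N., & Ott, J. (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research, 74*, 361–379.

Bouyer, P., Oualhadj, Y., Randour, M., & Vandenhove, P. (2023). Arena-independent finite-memory determinacy in stochastic games. *Logical Methods in Computer Science, 19:4*.

Dabney, W., Ostrovski, G., Silver, D., & Munos, R. (2018). Implicit quantile networks for distributional reinforcement learning. In *Proceedings of ICML*.

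Gimbert, H., & Zielonka, W. (2005). Games where you can play optimally without any memory. In *Proceedings of CONCUR*.

Haase, C., & Kiefer, S. (2015). The odds of staying on budget. In *Proceedings of ICALP* (pp. 234–246).

Herstein, I. N., & Milnor, J. (1953). An axiomatic approach to measurable utility. *Econometrica, 21*, 291–297.

Iancu, D. A., Petrik, M., & Subramanian, D. (2015). Tight approximations of dynamic risk measures. *Mathematics of Operations Research, 40*, 655–682.

Kearns, M., & Singh, S. (1999). Finite-sample convergence rates for Q-learning and indirect algorithms. In *Advances in Neural Information Processing Systems* (Vol. 11).

Kreps, D. M., & Porteus, E. L. (1978). Temporal resolution of uncertainty and dynamic choice theory. *Econometrica, 46*, 185–200.

Kupper, M., & Schachermayer, W. (2009). Representation results for law invariant time consistent functions. *Mathematics and Financial Economics, 2*, 189–210.

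Marthe, A., Garivier, A., & Vernade, C. (2023). Beyond average return in Markov decision processes. In *Advances in Neural Information Processing Systems* (Vol. 36).

Meggendorfer, T. (2022). Risk-aware stochastic shortest path. In *Proceedings of AAAI*.

Mihatsch, O., & Neuneier, R. (2002). Risk-sensitive reinforcement learning. *Machine Learning, 49*, 267–290.

Ohlmann, P. (2023). Characterizing positionality in games of infinite duration over infinite graphs. *TheoretiCS, 2*.

Porteus, E. L. (1975). On the optimality of structured policies in countable stage decision processes. *Management Science, 22*, 148–157.

Ruszczyński, A. (2010). Risk-averse dynamic programming for Markov decision processes. *Mathematical Programming, 125*, 235–261.

Shen, Y., Tobia, M. J., Sommer, T., & Obermayer, K. (2014). Risk-sensitive reinforcement learning. *Neural Computation, 26*, 1298–1328.

Sidford, A., Wang, M., Wu, X., & Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *Proceedings of SODA*.

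Thoppe, G., Prashanth, L. A., Naskar, A., & Bhat, S. (2026). Reinforcement learning for exponential utility: Algorithms and convergence in discounted MDPs. arXiv:2605.08053.
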